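# Strong Slicing Yields the Optimal Exponential Bound for Isotropic Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2009, Klivans, Long and Tang extended Baum's algorithm to mean zero log-concave distributions using a bound $f(x)\le\beta_1e^{-\beta_2\|x\|}$ on isotropic log-concave densities in $\mathbb R^n$, with $\beta_2=n^{-\Theta(n)}$. We show that the best possible rate is $\beta_2=1$ in every dimension. We also construct examples showing that, at this rate, $\beta_1\ge e^{(c_*-o(1))\sqrt n}$ for an explicit constant $c_*\approx1.007$.

Using the strong slicing theorem (a 2026 preprint) as a black box, we prove that our examples are extremal, which determines every valid pair $(\beta_1,\beta_2)$. With the same input, we find the largest possible density at each distance from the mean up to an absolute constant factor, and exactly on two ranges of distances.

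## 1 Introduction

A probability density $f$ on $\mathbb R^n$ is *log-concave* when $\log f$ is concave, and *isotropic* when it has mean zero and identity covariance. The *envelope* of these densities is
$$F_n(r):=\sup\{f(x): f\text{ is isotropic and log-concave on }\mathbb R^n,\ \|x\|=r\}.$$

Bounds on $F_n$ let one replace an unknown distribution by a fixed radial function. Klivans, Long and Tang [14] used this idea to compare the probability of an intersection of three halfspaces with that of its reflection, and hence to analyze Baum's algorithm [3]. Their Lemma 5 states that
$$F_n(r)\le\beta_1e^{-\beta_2r}\qquad\text{for all }r\ge0, \tag{1}$$
with $\beta_1=2^{8n}n^{n/2}e$ and $\beta_2=2^{-7n}/\big(2(n-1)(20(n-1))^{(n-1)/2}\big)$. For $n=3$, the case they apply, $\beta_2$ is about $3\cdot10^{-9}$. We ask how far (1) can be improved.

### 1.1 Envelopes of Log-Concave Densities

The proof in [14] starts from estimates of Lovász and Vempala [15], among them $F_n(0)\le n(20n)^{n/2}$ and $F_n(r)\le2^{8n}n^{n/2}$. Kim and Samworth [12] used a bound of the form (1), with unspecified constants, in density estimation.

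For $n=1$, Feng, Guntuboyina, Kim and Samworth [7, Proposition S3] characterized the envelope and proved the optimal bound $F_1(r)\le e^{1-r}$. The recent sharp results in [10, 17] also concern one dimension.

In higher dimensions, even finding $\sup_rF_n(r)$ is a form of Bourgain's slicing problem. The theorem of Klartag and Lehec [13] bounds this supremum by $C^n$. A preprint of OpenAI [16] proves the strong form of the slicing conjecture (Theorem 1 below), from which it follows that the supremum is $1$. These statements do not describe the dependence on $r$. To our knowledge, neither the optimal constants in (1) nor the order of $F_n(r)$ was known for general $n$.

### 1.2 Our approach: Comparing Densities Ray by Ray

We find that the envelope has three regimes. In the following table, the lower bounds come from explicit examples and the upper bounds use Theorem 1.

| Distance | Envelope |
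|---|---|
| $r^2\le n$ | Between $(n+1-r^2)^{-1/2}$ and twice that. The lower bound is exact for $r^2\le n/(5\log(n+1))$. |
| $n\le r^2\le n(n+2)$ | Determined exactly, by exponential densities truncated to a simplex. |
| $r^2\ge n(n+2)$ | Between $e^{-1-r}$ and $2e^{-r}$. For fixed $n$, asymptotic to $e^{-1-r}$ as $r\to\infty$. |

We do not determine the exact values outside the two stated ranges. They are not needed to optimize (1), because the best $\beta_1$ is decided in the middle regime. The fact that the best rate is $\beta_2=1$ does not depend on Theorem 1.

The one-dimensional result suggests that $F_n(r)\le e^{\sqrt n-r}$, with equality at the corner of a product of exponential distributions. Our examples refute this for every $n\ge2$, and show that even the coefficient of $\sqrt n$ is wrong.

For the main upper bound, we move $x$ to the origin and decompose $f$ into rays. If $x$ is far from the mean, the mass on a typical ray must be concentrated. A concentrated ray contributes little volume to a convex body that Ball [1] associated with $f$, and strong slicing converts a bound on that volume into a bound on $f(x)$. The delicate step is to show that mixing rays of different shapes gains nothing. We prove this for $n<r^2\le n(n+2)$, and reach larger distances by raising the dimension.

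The ray decomposition follows the bound of Kannan, Lovász and Simonovits [11] on the radius of an isotropic body. Ball's bodies are the standard way to transfer slicing bounds to functions [1, 6]. The geometric, functional and entropic forms of the strong conjecture are compared in [9].

## 2 Preliminaries

### 2.1 Strong slicing

Logarithms are natural, $|K|$ denotes volume, and $h(f):=-\int f\log f$. Let
$$s_n:=\frac{n!}{(n+1)^{(n+1)/2}(n+2)^{n/2}}.$$

**Theorem 1 ([16]).** *The following hold in every dimension $n$.*

(a) *If the uniform distribution on a convex body $K\subset\mathbb R^n$ has covariance $\Sigma_K$, then $\sqrt{\det\Sigma_K}\le s_n|K|$. Simplices give equality.*

(b) *A log-concave density $f$ on $\mathbb R^n$ with covariance $\Sigma$ satisfies $h(f)\ge n+\frac12\log\det\Sigma$.*

### 2.2 Densities seen from a point

**Definition 1 (height, distance).** *Let $X$ have a log-concave density $f$ with $f(0)>0$, mean $\mu$ and covariance $\Sigma$. The height of $f$ is $\Phi(f):=f(0)\sqrt{\det\Sigma}$. Its distance is $r(f):=(\mu^T\Sigma^{-1}\mu)^{1/2}$.*

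Both quantities are invariant under invertible linear maps, and $F_n(r)$ is the supremum of $\Phi(f)$ subject to $r(f)=r$. After a dilation we may assume that $f(0)=1$, and we then call $f$ *normalized*.

Write $r=r(f)$ and $M:=\mathbb E XX^T=\Sigma+\mu\mu^T$. With $\ell$ ranging over linear functionals,
$$\det M=(1+r^2)\det\Sigma,\qquad \frac{r^2}{1+r^2}=\mu^TM^{-1}\mu=\max_{\ell\ne0}\frac{(\mathbb E\ell(X))^2}{\mathbb E\ell(X)^2},$$
$$r^2=\max_\ell\big(2\,\mathbb E\ell(X)-\operatorname{Var}\ell(X)\big). \tag{2}$$

For a unit vector $\theta$, put $J_p(\theta):=\int_0^\infty t^{p-1}f(t\theta)\,dt$. The direction of $X$ has density $J_n$ on the sphere, and $\mathbb E_\theta$ denotes expectation with respect to it. When $J_n(\theta)>0$, put
$$q_f(\theta):=\frac{J_{n+1}(\theta)^2}{J_n(\theta)J_{n+2}(\theta)}<1.$$

We use Prékopa's theorem, that marginals of log-concave functions are log-concave, along with the following known facts.

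**Lemma 1.** *Let $f$ be normalized.*

(a) ([1]; [6, Theorem 2.5.5]) *For $p>0$, the star-shaped set $K_p$ with radial function $(pJ_p)^{1/p}$ is convex.*

(b) ([5]) *The function $p\mapsto J_p(\theta)/\Gamma(p)$ is log-concave. In particular, $q_f(\theta)\ge n/(n+1)$.*

(c) ([4, Proposition 4.1]) *If a log-concave distribution on $\mathbb R$ has variance $\sigma^2$ and quantile function $Q$, then $\min\{p,1-p\}\,Q'(p)\le\sqrt3\,\sigma$ for $0<p<1$.*

**Lemma 2.** *If $r=r(f)$, then $r^2/(1+r^2)\le\mathbb E_\theta\,q_f(\theta)$.*

*Proof.* For linear $\ell$, the Cauchy–Schwarz inequality gives
$$(\mathbb E\ell(X))^2=\Big(\int\ell J_{n+1}\,d\theta\Big)^2\le\int\ell^2J_{n+2}\,d\theta\int\frac{J_{n+1}^2}{J_{n+2}}\,d\theta=\mathbb E\ell(X)^2\cdot\mathbb E_\theta\,q_f(\theta).\qquad\square$$

For the uniform distribution on a convex body containing the origin, $q_f=n(n+2)/(n+1)^2$. Lemma 2 then gives the bound $r^2\le n(n+2)$ of [11].

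## 3 The Extremal Densities

Let $E_0,\dots,E_n$ be independent standard exponential variables. We use three families of examples.

1. **Near the mean.** For $0\le a\le1$, let $X_i:=E_i-aE_0$ for $1\le i\le n$. The density at the origin is $1/(1+na)$, and $\det\Sigma=1+na^2$. The squared distance is $r^2=n(1-a)^2/(1+na^2)$, which takes every value in $[0,n]$. Since $n+1-r^2=(1+na)^2/(1+na^2)$,
$$F_n(r)\ge(n+1-r^2)^{-1/2}\qquad\text{for }r^2\le n. \tag{3}$$

2. **Truncated exponentials.** Let $f_\lambda$ be proportional to $e^{-\lambda\sum_ix_i}$ on the simplex $\{x\ge0:\sum_ix_i\le1\}$, and let $I_p(\lambda):=\int_0^1t^{p-1}e^{-\lambda t}\,dt$. The sum $T_\lambda$ of the coordinates has density $t^{n-1}e^{-\lambda t}/I_n$ on $[0,1]$. The mean of $f_\lambda$ is parallel to $(1,\dots,1)$. The covariance has eigenvalue $\operatorname{Var}T_\lambda/n$ in that direction, and eigenvalue $\mathbb ET_\lambda^2/(n(n+1))$ on its orthogonal complement. So the distance and height of $f_\lambda$ are
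$$R_n(\lambda):=\frac{\mathbb ET_\lambda}{\sqrt{\operatorname{Var}T_\lambda}},\qquad \Phi_n(\lambda):=\frac{(n-1)!}{I_n(\lambda)}\sqrt{\frac{\operatorname{Var}T_\lambda}{n}}\left(\frac{\mathbb ET_\lambda^2}{n(n+1)}\right)^{(n-1)/2}. \tag{4}$$
We have $R_n(0)^2=n(n+2)$ and $\Phi_n(0)=s_n$. Values at $\lambda=\infty$ are defined as limits. They correspond to $(E_1,\dots,E_n)$, with $R_n(\infty)^2=n$ and $\Phi_n(\infty)=1$.

3. **Far from the mean.** The isotropic vector $(E_1-1,\dots,E_n-1)$ has density $e^{-1-t}$ at $(t,-1,\dots,-1)$ for $t\ge0$. Hence
$$F_n(r)\ge e^{-1-r}\qquad\text{for }r^2\ge n. \tag{5}$$

**Outline of proof.** Lemma 3 compares a single ray with a truncated exponential, and Lemma 4 supplies a linear inequality that can be averaged over rays. Lemmas 5 and 6 use these to handle $r>\sqrt n$. Lemmas 7–9 handle $r\le\sqrt n$, and Lemma 10 treats the limit $r\to\infty$. We collect the bounds in Theorem 2 and optimize (1) in Theorem 3.

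We begin with notation for the one-dimensional family. For real $\lambda$, put
$$m_p:=\frac{I_{p+1}}{I_p},\qquad \delta_p:=\frac{e^{-\lambda}}{I_p},\qquad q_p:=\frac{m_p}{m_{p+1}},\qquad \Psi:=\frac{((n+2)I_{n+2})^{n/(n+2)}}{nI_n}.$$
Then $0<m_p<m_{p+1}<1$ and $\delta_p=m_p\delta_{p+1}$. Differentiating in $\lambda$ gives $(\log I_p)'=-m_p$ and $m_p'=-m_p(m_{p+1}-m_p)$. Integrating the $t$-derivatives of $t^pe^{-\lambda t}$ and $t^p(1-t)e^{-\lambda t}$ over $[0,1]$ gives
$$\delta_p=p-\lambda m_p,\qquad \frac p{m_p}=p+1+\lambda(1-m_{p+1}). \tag{6}$$
In this notation, (4) becomes
$$\frac{R_n^2}{1+R_n^2}=q_n,\qquad \Phi_n^2=\frac{(n+1)^2s_n^2\,\Psi^{n+2}}{1+R_n^2}. \tag{7}$$

**Lemma 3.** (a) *For $p\ge1$, the function $q_p(\lambda)$ decreases strictly from $1$ to $p/(p+1)$ as $\lambda$ runs from $-\infty$ to $\infty$.*

(b) *Let $f$ be normalized and let $J_n(\theta)>0$. There is a $\lambda\in(-\infty,\infty]$ such that $q_f(\theta)=q_n(\lambda)$ and*
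$$\psi(\theta):=\frac{((n+2)J_{n+2}(\theta))^{n/(n+2)}}{nJ_n(\theta)}\le\Psi(\lambda).$$

*Proof.* (a) Take $\lambda_1<\lambda_2$, and let $T_i$ have density proportional to $t^{p-1}e^{-\lambda_it}$ on $[0,1]$. Then $q_p(\lambda_i)=(\mathbb ET_i)^2/\mathbb ET_i^2$. Put $s:=\mathbb ET_2/\mathbb ET_1<1$, and let $g_1$ and $g_2$ be the densities of $sT_1$ and $T_2$.

The function $\log(g_1/g_2)$ is affine on $(0,s)$, so $\{g_1>g_2\}$ is an interval, say with endpoints $t_1$ and $t_2$. Therefore
$$\int(t-t_1)(t-t_2)(g_2-g_1)\,dt>0.$$
The masses and means agree, so $T_2$ has the larger second moment. This proves monotonicity. For the limits, the distribution concentrates at $1$ as $\lambda\to-\infty$, and after rescaling it tends to a gamma distribution as $\lambda\to\infty$.

(b) Part (a) and Lemma 1(b) give a $\lambda$ with $q_n(\lambda)=q_f(\theta)$. Write $\varphi(t):=f(t\theta)$, and suppose first that $\lambda$ is finite. Choose $A,B>0$ so that
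$$\varphi_*(t):=Ae^{-\lambda t/B}\,\mathbf 1_{[0,B]}(t)$$
has the same integrals as $\varphi$ against $t^{n-1}$ and $t^n$. By the choice of $\lambda$, the integrals against $t^{n+1}$ agree too. Thus $\psi(\theta)=A^{-2/(n+2)}\Psi(\lambda)$, and it suffices to show that $A\ge1$.

Suppose that $A<1=\varphi(0)$. By log-concavity, $\{t\in[0,B]:\varphi>\varphi_*\}$ is an interval with endpoints $0$ and $t_1>0$. Hence
$$t^{n-1}(t-t_1)(t-B)(\varphi-\varphi_*)$$
is nonnegative on $(0,\infty)$ and positive near $0$. But its integral is zero, a contradiction.

If $\lambda=\infty$, take $\varphi_*(t):=Ae^{-t/B}$ on the whole half-line. The same argument works with $t_1-t$ in place of the quadratic, or with $1$ if $t_1=\infty$. $\square$

The next lemma says that the entire curve $(q_n,\Psi)$ lies below its tangent at any nonnegative parameter.

**Lemma 4.** *For each $\lambda_0\in[0,\infty)$ there is a $\gamma_0\in(0,1]$, equal to $1$ if $\lambda_0=0$, such that*
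$$\frac{\Psi(\lambda)}{2-(1+\gamma_0)q_n(\lambda)}\le\frac{\Psi(\lambda_0)}{2-(1+\gamma_0)q_n(\lambda_0)}\qquad\text{for all }\lambda\in(-\infty,\infty].$$

*Proof.* Write $a,b,c,d$ for $m_n,m_{n+1},m_{n+2},m_{n+3}$, and define
$$\gamma(\lambda):=\frac{(1-b)c}{1-c}.$$
Note that $\gamma>b$ and $\gamma(0)=1$. By (6),
$$\lambda(2c-b-d)=\delta_{n+1}-2\delta_{n+2}+\delta_{n+3}=\delta_{n+3}(1-c)(1-\gamma).$$
Lemma 3(a) gives $2c-b-d=-(\log q_{n+1})'\ge0$. So $\gamma\ge1$ for $\lambda\le0$, and $\gamma\le1$ for $\lambda\ge0$.

We next show that $\gamma$ decreases on $(0,\infty)$. Put $v:=n+1-(n+2)b$. By (6),
$$\lambda(1-c)=\frac vb,\qquad \lambda(1-d)=\frac{v+1-\gamma}{\gamma}.$$
In particular, $v>0$ for $\lambda>0$. We also have $(1-b)/(1-c)=\gamma+1-b$. Substituting these three identities into
$$\frac{\gamma'}\gamma=\frac{b(c-b)}{1-b}-\frac{d-c}{1-c}$$
gives
$$\gamma'=\frac{b(1-\gamma)}{n+1-(n+2)b}-(1+\gamma)(1-b)\,\frac{\gamma-b}{\gamma+1-b}. \tag{8}$$

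When $v>0$ and $0<b<\gamma\le1$, the right side of (8) has a positive partial derivative in $b$. Since $b'<0$, we get $\gamma''<0$ at every positive critical point of $\gamma$. Suppose that $\lambda_1$ is such a point. It is a strict local maximum, and $\gamma(\lambda_1)\le\gamma(0)$. So the minimum of $\gamma$ on $[0,\lambda_1]$ is attained in the interior, at a critical point with $\gamma''\ge0$. This is impossible. Hence $\gamma$ has no positive critical point, and since $\gamma\le\gamma(0)$, it decreases.

Set $\gamma_0:=\gamma(\lambda_0)$. We have shown that $\gamma\ge\gamma_0$ to the left of $\lambda_0$, and $\gamma\le\gamma_0$ to the right. Put
$$\xi:=(\log\Psi)'=a-\frac{nc}{n+2},\qquad \Delta:=-(\log q_n)'=2b-a-c,\qquad \eta:=\frac{\xi+\Delta}2.$$
Using (6) once more,
$$\xi=\frac{a(1-bc)\,\delta_{n+2}}{n+2},\qquad \eta=\frac{b(1-c)\,\delta_{n+2}}{n+2}. \tag{9}$$
So $\eta>0$ and $\xi=(1+\gamma)q_n\eta$. With $L:=2-(1+\gamma_0)q_n>0$, we obtain
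$$\Big(\log\frac\Psi L\Big)'=\xi-\frac{(1+\gamma_0)q_n\Delta}{L}=\frac{2q_n\eta\,(\gamma-\gamma_0)}L.$$
Therefore $\Psi/L$ is largest at $\lambda_0$. $\square$

We can now prove that the truncated exponentials are extremal.

**Lemma 5.** *For $0\le\lambda<\infty$ we have $F_n(R_n(\lambda))=\Phi_n(\lambda)$. Moreover, for every $r\ge0$,*
$$F_n(r)\le s_n\left(\frac{(n+1)^2}{1+r^2}\right)^{(n+3)/2}. \tag{10}$$

*Proof.* Let $f$ be normalized with distance $r$, and let $K:=K_{n+2}$ be the convex set from Lemma 1(a). Polar coordinates give
$$\int_Kxx^T\,dx=M,\qquad |K|=\mathbb E_\theta\,\psi(\theta).$$
Since $0\in K$, the uniform distribution on $K$ has squared distance at most $n(n+2)$. Theorem 1(a) then gives
$$\det(M/|K|)\le(n+1)^2\det\Sigma_K\le(n+1)^2s_n^2|K|^2.$$
Consequently,
$$\Phi(f)^2=\frac{\det M}{1+r^2}\le\frac{(n+1)^2s_n^2\,(\mathbb E_\theta\psi)^{n+2}}{1+r^2}. \tag{11}$$

Apply Lemmas 3(b) and 4 on each ray, average, and use Lemma 2. For every $\lambda_0\in[0,\infty)$, this yields
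$$\mathbb E_\theta\psi\le\Psi(\lambda_0)\,\frac{2-(1+\gamma_0)\,r^2/(1+r^2)}{2-(1+\gamma_0)\,q_n(\lambda_0)}.$$
If $r=R_n(\lambda_0)$, the fraction equals $1$. Then (7) and (11) give $\Phi(f)\le\Phi_n(\lambda_0)$, and $f_{\lambda_0}$ attains this value.

For arbitrary $r$, take $\lambda_0=0$. Then $\mathbb E_\theta\psi\le(n+1)^2/(1+r^2)$, and (11) gives (10). $\square$

The bound (10) decays only polynomially in $r$. Applying it in a dimension close to $r$ gives exponential decay.

**Lemma 6.** *If $r^2\ge n(n+2)$, then $F_n(r)\le2e^{-r}$.*

*Proof.* Appending an independent standard exponential coordinate preserves the height and adds $1$ to the squared distance. So for every $k\ge n$,
$$F_n(r)\le F_k(r'),\qquad\text{where }r':=\sqrt{r^2+k-n}\ge r.$$
Choose the largest integer $k$ with $k^2+k+n\le r^2$. Then $k\ge n$ and $r_k\le r'<k+2$, where $r_k:=\sqrt{k(k+2)}$.

The function $e^t(1+t^2)^{-(k+3)/2}$ decreases on $[1,k+2]$, because $t+1/t\le k+3$ there. Hence (10) gives $F_k(r')\le s_ke^{r_k-r'}$. Stirling's inequality for $(k+1)!$, together with $r_k\le k+1-\frac1{2(k+1)}$, gives
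$$s_ke^{r_k}\le\sqrt{2\pi}\,\exp\Big(-\frac k{2(k+2)}-\frac5{12(k+1)}\Big)\le\sqrt{2\pi}\,e^{-1/4}<2.\qquad\square$$

Close to the mean, we compare each ray with an untruncated exponential.

**Lemma 7.** *If $r^2\le n/(5\log(n+1))$, then $F_n(r)\le(n+1-r^2)^{-1/2}$.*

*Proof.* Let $f$ be normalized with distance $r$. Put $\kappa:=r^2/(1+r^2)$ and $k(y):=n+1-(n+2)y$. Since $(1+r^2)k(\kappa)=n+1-r^2$, we must show that $k(\kappa)\det M\le1$.

Define $\rho(\theta)$ by $n!\,\rho^{n+1}=J_{n+1}$, and let $g(t\theta):=e^{-t/\rho(\theta)}$, with $g=0$ on rays where $\rho=0$. The set $K$ with radial function $\rho$ is a dilate of $K_{n+1}$, so it is convex.

On each ray, $f-g$ is first nonnegative and then nonpositive, and its integral against $t^n$ vanishes. Its integral against $t^{n-1}$ is therefore nonnegative, and its integral against $t^{n+1}$ is nonpositive. It follows that
$$a:=\int g=n!\,|K|\le1,\qquad \int xg=(n+1)!\int_Kx=\mu,$$
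$$M_g:=\int xx^Tg=(n+2)!\int_Kxx^T\succeq M.$$
In particular,
$$(n+1)(n+2)\,a\,\Sigma_K=M_g-\frac{n+2}{(n+1)a}\,\mu\mu^T.$$
Put $\kappa_g:=\mu^TM_g^{-1}\mu/a$. Taking determinants and applying Theorem 1(a), we get $k(\kappa_g)\det M_g\le a^{n+2}$. It therefore suffices to prove
$$a^{n+2}k(\kappa)\le k(\kappa_g). \tag{12}$$

We have $\kappa_g\le\kappa/a$, so (12) is immediate if $r=0$. Lemma 2, applied to $g/a$, also gives $\kappa_g\le n/(n+1)$.

Assume that $r>0$, and put $a_0:=(n+1)\kappa/n$. Since $e^y\le1+3y/2$ for $0\le y\le3/4$,
$$\Big(1+\frac1n\Big)(n+1)^{2/(n+2)}\le1+\frac{5\log(n+1)}n\le1+\frac1{r^2}.$$
Equivalently, $a_0^{n+2}\le(n+1)^{-2}$. If $a\le a_0$, this gives
$$a^{n+2}k(\kappa)\le\frac1{n+1}=k\Big(\frac n{n+1}\Big)\le k(\kappa_g).$$
On $[a_0,1]$, the function $y\mapsto k(\kappa/y)-y^{n+2}k(\kappa)$ is concave and is nonnegative at both endpoints. This proves (12) when $a\ge a_0$. $\square$

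For the rest of the range $r\le\sqrt n$, we need a refinement of the varentropy inequality for log-concave densities [8]. We obtain it by keeping the remainder in the transport proof of the Prékopa–Leindler inequality. The same kind of remainder appears in work of Ball, Barthe and Naor [2].

**Lemma 8.** *Let $Z\in\mathbb R^N$ have density $e^{-U}$, where $U$ is convex and $U(0)=0$. Put $\delta:=N-\mathbb EU(Z)$ and $\omega:=N-\operatorname{Var}U(Z)$. Then $\delta,\omega\ge0$. If $u$ is linear and $u(Z)$ has variance $\sigma^2>0$, then*
$$\mathbb Eu(Z)-\operatorname{Cov}(u(Z),U(Z))\le\sqrt3\,\sigma\,(\delta+\sqrt\omega).$$

*Proof.* For $s>0$, let $g_s(z):=e^{-sU(z/s)}$. This function is jointly log-concave in $(s,z)$ and nondecreasing in $s$. Its mass $A(s)=s^N\int e^{-sU}$ is therefore log-concave and nondecreasing. Since $(\log A)'(1)=\delta$ and $(\log A)''(1)=-\omega$, both $\delta$ and $\omega$ are nonnegative.

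Let $\nu(s)$ be the mean of $u$ under $g_s/A(s)$. The left side of the claimed inequality is $\nu'(1)$.

Let $G_s$ be the density of the image of $g_s\,dz$ under $u$. It too is jointly log-concave and nondecreasing in $s$. Let $Q_s$ be the quantile function of $G_s/A(s)$, so that $Q_s'=A(s)/G_s(Q_s)$. We write subscripts $\pm$ for $s=1\pm\varepsilon$, and put $w:=\log(Q_+'/Q_-')$.

Substituting $y=(Q_+(p)+Q_-(p))/2$ in $\int G_1(y)\,dy$ gives
$$A(1)\ge\int_0^1\sqrt{G_+(Q_+)G_-(Q_-)}\;\frac{Q_+'+Q_-'}2\,dp=\sqrt{A_+A_-}\int_0^1\cosh(w/2)\,dp.$$
Now $A(1)/\sqrt{A_+A_-}=1+\omega\varepsilon^2/2+o(\varepsilon^2)$ and $\cosh(w/2)\ge1+w^2/8$. Hence
$$\int_0^1|w|\,dp\le2\varepsilon\sqrt\omega+o(\varepsilon).$$

Integration by parts gives
$$\nu_+-\nu_-\le Q_+(\tfrac12)-Q_-(\tfrac12)+\int_0^1\min\{p,1-p\}\,|Q_+'-Q_-'|\,dp.$$
We have $|Q_+'-Q_-'|\le\max\{Q_+',Q_-'\}\,|w|$, and the variance of $u$ is continuous in $s$. By Lemma 1(c), the integral is at most $2\sqrt3\,\sigma\varepsilon\sqrt\omega+o(\varepsilon)$.

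For the medians, $G_+\ge G_-$ and Lemma 1(c) give
$$Q_+(\tfrac12)\le Q_-\Big(\frac{A_+}{2A_-}\Big)=Q_-\big(\tfrac12+\varepsilon\delta+o(\varepsilon)\big)\le Q_-(\tfrac12)+2\sqrt3\,\sigma\varepsilon\delta+o(\varepsilon).$$
Add the two estimates, divide by $2\varepsilon$, and let $\varepsilon\to0$. $\square$

The last two lemmas use one extra dimension. Let $X$ have normalized density $f=e^{-V}$. Its *lift* is $Z:=(X,S)$, where $S:=V(X)+E_0$ and $E_0$ is independent of $X$. The lift has the normalized log-concave density $e^{-s}\mathbf 1\{s\ge V(x)\}$. Put
$$\delta(f):=n+1-\mathbb ES=n+\mathbb E\log\frac{f(X)}{f(0)}.$$
The last expression is invariant under invertible linear maps, so it defines $\delta(f)$ whenever $f(0)>0$. It can be rewritten as
$$f(0)=e^{\,n-h(f)-\delta(f)}. \tag{13}$$

**Lemma 9.** *Every log-concave density $f$ with $f(0)>0$ satisfies $\Phi(f)\le e^{-\delta(f)}\le1$ and $\Phi(f)^2\,(n+1-r(f)^2)\le4$.*

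*Proof.* Normalize $f$. We apply Lemma 8 to its lift, with $N=n+1$, $U(Z)=S$ and $\delta=\delta(f)$.

Choose a linear $\ell$ such that $u:=S-\ell(X)$ is uncorrelated with $X$, and let $\sigma^2:=\operatorname{Var}u$. Then $\operatorname{Cov}(u,S)=\sigma^2\ge\operatorname{Var}E_0=1$. The lift has entropy $\mathbb ES=N-\delta$, and its covariance has determinant $\sigma^2\det\Sigma$. So Theorem 1(b) gives
$$\Phi(f)\le e^{-\delta}/\sigma.$$
This proves the first claim.

Next, $\mathbb E\ell(X)=N-\delta-\mathbb Eu$ and $\operatorname{Var}\ell(X)=N-\omega-\sigma^2$. By (2) and Lemma 8,
$$\begin{aligned}N-r(f)^2&\le2\delta+2\,\mathbb Eu-\omega-\sigma^2\\&\le2\delta+\sigma^2+2\sqrt3\,\sigma\delta+\big(2\sqrt3\,\sigma\sqrt\omega-\omega\big)\\&\le4\sigma^2+2\delta+2\sqrt3\,\sigma\delta.\end{aligned}$$
Since $\sigma\ge1$ and $\delta\ge0$, this is at most $4\sigma^2e^{2\delta}\le4/\Phi(f)^2$. $\square$

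The next lemma does not use Theorem 1.

**Lemma 10.** *For fixed $n$, we have $\delta(f)\ge r(f)+1-o(1)$ as $r(f)\to\infty$, uniformly over log-concave densities with $f(0)>0$.*

*Proof.* Normalize $f$, and put $N:=n+1$ and $r:=r(f)$. On almost every ray of positive mass, the density of the lift is exactly a rescaled truncated exponential, with some parameter $\lambda(\theta)\in(-\infty,\infty]$. By (6),
$$\delta(f)=\mathbb E_\theta\,\delta_N(\lambda(\theta)).$$
Put $W(\lambda):=(1-q_N(\lambda))^{-1/2}$. By (2), the distance of the lift is at least $r$. So Lemma 2 gives
$$\mathbb E_\theta\,W(\lambda(\theta))^{-2}\le\frac1{1+r^2}.$$
Jensen's inequality now gives $\mathbb E_\theta W\ge r$. Markov's inequality shows that $\lambda(\theta)\to-\infty$ in probability as $r\to\infty$, uniformly in $f$.

Take $\lambda=-L$ with $L\to\infty$, and substitute $t=1-y$ in the one-dimensional density. The result is proportional to
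$$(1-y)^ne^{-Ly}=e^{-(L+n)y}(1+O(y^2)).$$
Hence $\delta_N=L+n+o(1)$. Also, $t$ has variance $(L+n)^{-2}(1+O(L^{-2}))$ and second moment $1-2/L+O(L^{-2})$, so $W=L+n-1+o(1)$.

Thus $\delta_N-W$ tends to $1$ at $-\infty$. It is continuous and has a finite limit at $+\infty$, so it is bounded. Therefore $\mathbb E_\theta(\delta_N-W)\to1$. $\square$

Combining the lemmas gives the envelope.

**Theorem 2.** *For every $n\ge1$, the following hold. The upper bounds use Theorem 1, and the lower bounds do not.*

(a) *If $r^2\le n$, then*
$$(n+1-r^2)^{-1/2}\le F_n(r)\le\min\{1,\ 2(n+1-r^2)^{-1/2}\}.$$
*The lower bound is an equality if $r^2\le n/(5\log(n+1))$ or $r^2=n$.*

(b) *If $n\le r^2\le n(n+2)$, then $F_n(r)=\Phi_n(\lambda)$, where $\lambda\in[0,\infty]$ is the unique solution of $R_n(\lambda)=r$.*

(c) *If $r^2\ge n(n+2)$, then $e^{-1-r}\le F_n(r)\le2e^{-r}$. Moreover, $\lim_{r\to\infty}e^rF_n(r)=1/e$.*

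*Proof.* Part (a) follows from (3) and Lemmas 7 and 9. Part (b) follows from Lemmas 3(a) and 5, with part (a) covering $\lambda=\infty$. The bounds in part (c) are (5) and Lemma 6. The limit follows from (5) and Lemmas 9 and 10. $\square$

In particular, $F_n(0)=1/\sqrt{n+1}$. Passing to a marginal shows that, for $n\ge2$, the integral of an isotropic log-concave density along a line through its mean is at most $1/\sqrt n$. A product example attains this value. These are the sharp forms of parts (b) and (e) of [14, Lemma 4].

We finish by determining the constants in (1). Let $-\alpha(z)$ and $\tau(z)^2$ be the mean and variance of a standard Gaussian conditioned to be at most $z$, and put
$$c_*:=\sup_{z\in\mathbb R}\Big(\frac1{\tau(z)}-\alpha(z)\Big).$$
Taking $z=2$ shows that $c_*>1.0068$. Numerically, $c_*\approx1.007$.

**Theorem 3.** *Let $n\ge1$, and put $B_n(\beta):=\max_{\lambda\in[0,\infty]}\Phi_n(\lambda)\,e^{\beta R_n(\lambda)}$.*

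(a) *Inequality (1) holds for some finite $\beta_1$ if and only if $\beta_2\le1$.*

(b) *For $0\le\beta_2\le1$, it holds if and only if $\beta_1\ge B_n(\beta_2)$.*

(c) *We have $B_n(1)>e^{\sqrt n}$ for every $n\ge2$, and $\log B_n(1)=(c_*+o(1))\sqrt n$ as $n\to\infty$.*

*Theorem 1 is used only for sufficiency in (b) and for the asymptotic upper bound in (c).*

*Proof.* (a) Necessity follows from (5). For sufficiency, let $f$ be a translate of an isotropic log-concave density. Then $h(f)\ge-\log\sup f\ge-\log(2^{8n}n^{n/2})$ by [15]. Lemma 10 and $\delta(f)\ge0$ give $\delta(f)\ge r(f)-C_n$ for some constant $C_n$. Now apply (13).

(b) The densities $f_\lambda$ show necessity. For sufficiency, note that $\lambda=\infty$ gives $B_n(\beta_2)\ge e^{\beta_2\sqrt n}$. We check the three ranges of Theorem 2.

- If $r^2\le n$, then $e^{\beta_2r}F_n(r)\le e^{\beta_2\sqrt n}$.
- If $n\le r^2\le n(n+2)$, then $e^{\beta_2r}F_n(r)\le B_n(\beta_2)$ by Theorem 2(b).
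- If $r^2\ge n(n+2)$, then $e^{\beta_2r}F_n(r)\le2e^{(\beta_2-1)\sqrt n}\le e^{\beta_2\sqrt n}$.

(c) Put $P(\lambda):=R_n(\lambda)+\log\Phi_n(\lambda)$, so that $P(\infty)=\sqrt n$. In the notation of Lemma 4, differentiating (7) gives
$$2P'=(n+2)\,\xi+R_n^2\,\Delta-R_n(1+R_n^2)\,\Delta.$$
By (9), we have $\xi>0$ and $\Delta/\xi\to(n+2)/n$ as $\lambda\to\infty$. Hence
$$\frac{2P'}{\xi}\longrightarrow(n+2)\Big(2-\frac{n+1}{\sqrt n}\Big).$$
This limit is negative for $n\ge2$. So $P$ eventually decreases strictly to $\sqrt n$, and $B_n(1)>e^{\sqrt n}$.

For the asymptotics, write $\lambda=n+z\sqrt n$. The variable $Y:=\lambda T_\lambda$ is distributed as $E_1+\dots+E_n$ conditioned to be at most $\lambda$. By (4),
$$\Phi_n(\lambda)=\frac{\sqrt{\operatorname{Var}Y/n}}{\Pr(E_1+\dots+E_n\le\lambda)}\left(\frac{\mathbb EY^2}{n(n+1)}\right)^{(n-1)/2}.$$
The central limit theorem, with bounded fourth moments, gives $\mathbb EY=n-(\alpha(z)+o(1))\sqrt n$ and $\operatorname{Var}Y=(\tau(z)^2+o(1))\,n$. Both hold uniformly for $|z|\le z_0$, for any fixed $z_0$. On that range,
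$$\frac{R_n(\lambda)}{\sqrt n}\to\frac1{\tau(z)},\qquad \frac{P(\lambda)}{\sqrt n}\to\frac1{\tau(z)}-\alpha(z)$$
uniformly. This proves the asymptotic lower bound. For the upper bound, it remains to control $|z|>z_0$.

If $z>z_0$, we use $\Phi_n\le1$ and the monotonicity of $R_n$ to get
$$P(\lambda)\le\big(1/\tau(z_0)+o(1)\big)\sqrt n.$$

If $z<-z_0$ and $\lambda\ge0$, Lemma 9 gives $P\le R_n-\delta_n$, because $\delta(f_\lambda)=\delta_n(\lambda)$. Write $T:=T_\lambda$, and put
$$\zeta(t):=\frac{t-\mathbb ET}{\sqrt{\operatorname{Var}T}},\qquad k(t):=(\zeta(t)-1)^2.$$
Integrating the derivative of $t^ne^{-\lambda t}k(t)$ over $[0,1]$ gives
$$0\le n\,\mathbb Ek(T)-\lambda\,\mathbb E[Tk(T)]+\mathbb E[Tk'(T)]=2\delta_n+2-2R_n+\frac{n-\delta_n}{R_n}\big(2-\mathbb E\zeta(T)^3\big).$$
The standardized third moment of a log-concave variable is bounded by an absolute constant [15], and $0\le\delta_n\le n$. So, for an absolute constant $C$,
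$$P(\lambda)\le1+\frac{Cn}{R_n(\lambda)}\le\big(C\,\tau(-z_0)+o(1)\big)\sqrt n.$$

As $z_0\to\infty$, we have $\tau(z_0)\to1$ and $\tau(-z_0)\to0$. Since $c_*>1$, for large $z_0$ both outer ranges contribute less than $c_*\sqrt n$ once $n$ is large. $\square$
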